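# A WEAK DISCRETE MAXIMUM PRINCIPLE FOR TOTAL VARIATION REGULARIZED MINIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that conforming finite element minimizers of the total variation denoising functional are bounded by a fixed multiple of the maximum norm of the data, provided that the triangulation is shape regular and at most algebraically graded. Neither an angle condition nor mass lumping is needed, the polynomial degree is arbitrary, and the constant is independent of the fidelity parameter. The result extends to convex integrands of linear growth with measurable coefficients. A three-dimensional example shows that shape regularity alone is not sufficient.

*2020 Mathematics Subject Classification.* 65N30 (65K15, 49M25).
*Key words and phrases.* Total variation, finite elements, discrete maximum principle, De Giorgi iteration.

## 1. Introduction

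Much of the analysis of total variation regularized problems rests on the boundedness of their solutions. For the model of [ROF92], which minimizes

$$I(u)=\int_\Omega|Du|+\frac\alpha2\|u-g\|^2$$

over $BV(\Omega)\cap L^2(\Omega)$, a truncation shows that $\|u\|_{L^\infty(\Omega)}\le\|g\|_{L^\infty(\Omega)}$. Here $\|\cdot\|$ is the norm of $L^2(\Omega)$, whose inner product we denote by $(\cdot,\cdot)$.

Bartels [Bar16] used this observation to design a primal-dual iteration in a discrete $H^{1/2}$ metric with step sizes of order $h^{1/2}$. The constant in his convergence estimate is mesh-independent if the *discrete* minimizers $u_h$ are uniformly bounded. He verifies this for piecewise affine functions on nonobtuse triangulations with a lumped fidelity term. He also notes that, in general, an estimate

$$\|u_h\|_{L^\infty(\Omega)}\le c\,\|g\|_{L^\infty(\Omega)}\tag{1.1}$$

cannot be expected with $c=1$. This leaves the question whether it holds with any constant.

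We prove (1.1) for Lagrange elements of any degree, in any dimension $d\ge2$, on shape regular triangulations with a grading exponent $\beta<1$. This class contains all quasi-uniform and all algebraically graded triangulations. The constant does not depend on $\alpha$, $g$, or the mesh-size. The total variation may be weighted or anisotropic, with measurable coefficients that are bounded from above and below. It may also be regularized, at the price of an additive term of the size of the regularization parameter.

For the functional $I$, bounded data, and such triangulations, this removes the boundedness hypothesis from the analysis in [Bar16]. A local form of the estimate shows that $u_h$ converges to $u$ at every Lebesgue point of $u$. The restriction on the grading cannot be dropped: for $\beta=1$, which only expresses shape regularity, (1.1) fails for $I$ in three dimensions and for a weighted total variation in two.

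Discrete maximum principles under angle conditions go back to [CR73]. The closest earlier result is the convex hull property of Diening, Kreuzer, and Schwarzacher [DKS13]. It includes functionals of linear growth, but requires affine elements, nonobtuse simplices, and lumping of lower order terms. The discrete De Giorgi theories of [AC86, DSS21] concern uniformly elliptic equations and also assume angle conditions. For the Laplacian on quasi-uniform triangulations, weak maximum principles without angle conditions are due to Schatz [Sch80] and Leykekhman and Li [LL21]. Their proofs use duality and elliptic regularity, which are not available here.

The obstacle specific to linear growth is the quantity studied in [Bar16]. If a piecewise affine function is truncated at the level $k$ and then interpolated, the error in the $W^{1,1}$ seminorm, integrated over $k$, is controlled by $\|h^{1/2}\nabla u_h\|^2$. This is of order one when a jump is resolved within a layer of elements, so the error does not vanish under refinement. Since solutions jump, there is also no decay of oscillations that could absorb errors, and these have to be summable over all scales.

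We therefore construct a different truncation. For an arbitrary Lipschitz function $u$ we find a function $w$ close to $(u-k)_+$ such that $\nabla w$ equals $B\nabla u$ up to a small *relative* error, with a positive factor $B$ that is almost constant on elements. Functions of this form are almost preserved by interpolation, whatever the angles are.

The construction is a quantitative substitute for the blow-up arguments behind chain rules in $BV$, cf. [Anz83, Amb04]. It is used in a level set iteration of De Giorgi type [DG57]. As in homogenization theory [AL87], the iteration is stopped at the microscopic scale. The nested layers in our counterexample resemble those used by Oswald [Osw08] for the $L^2$ projection.

The article is organized as follows. Section 2 contains notation and assumptions. The truncation is constructed in Section 3. The maximum principle and its consequences are proved in Section 4, and Section 5 contains the counterexamples.

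## 2. Preliminaries

**2.1. Finite element discretization.** Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded polyhedral Lipschitz domain with diameter $d_\Omega$. We write $\Omega_r(x)=\Omega\cap B_r(x)$ and $t_+=\max\{t,0\}$. The symbol $\|\cdot\|_q$ denotes the $L^q$ norm over the domain of definition.

Let $\mathcal T_h$ be a conforming triangulation of $\Omega$ into closed simplices $T$, whose diameters $h_T$ are at most $\kappa$ times their inradii. Set $h(x)=\max\{h_T:x\in T\}$ and $h_{\min}=\min_T h_T$. Except in Section 5 we assume that

$$h(y)\le\Gamma\,h(x)^{1-\beta}\big(h(x)+|x-y|\big)^\beta\quad\text{for all }x,y\in\overline\Omega,\qquad\text{with }0\le\beta<1.\tag{2.1}$$

For $\beta=0$ this is quasi-uniformity. The condition also holds if $h(x)$ is comparable to $\max\{H\operatorname{dist}(x,S)^\beta,H^{1/(1-\beta)}\}$ for some set $S$ and some $H>0$. With $\beta=1$ it is a consequence of shape regularity.

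Let $\mathcal S^m(\mathcal T_h)$ be the space of continuous piecewise polynomials of degree at most $m\ge1$, and let $\mathcal I_h$ be its nodal interpolation operator. We use inverse estimates on single elements freely, see [BS08]. We also use the projection $\Pi_h$ onto $\mathcal S^m(\mathcal T_h)$ of [SZ90], with averages taken over elements. If $P_T$ is the union of the elements that meet $T$, then for $1\le q\le\infty$

$$\|\Pi_hv\|_{L^q(T)}\le c\|v\|_{L^q(P_T)},\qquad h_T^{-1}\|v-\Pi_hv\|_{L^1(T)}+\|\nabla\Pi_hv\|_{L^1(T)}\le c\|\nabla v\|_{L^1(P_T)}.\tag{2.2}$$

**2.2. Optimality conditions.** Let $\varphi(x,\xi)$ be measurable in $x$ and convex in $\xi$, and assume that

$$(|\xi|-\varepsilon)_+\le\varphi(x,\xi)\le\Lambda|\xi|\tag{2.3}$$

with $\varepsilon\ge0$ and $\Lambda\ge1$. Weighted and anisotropic total variations correspond to $\varepsilon=0$. The Huber function and $(|\xi|^2+\varepsilon^2)^{1/2}-\varepsilon$ are covered as well.

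**Lemma 2.1** (Discrete minimizers). *For $\alpha>0$ and $g\in L^2(\Omega)$ the functional*

$$I_\varphi(v_h)=\int_\Omega\varphi(x,\nabla v_h)\,\mathrm dx+\frac\alpha2\|v_h-g\|^2$$

*has a unique minimizer $u_h\in\mathcal S^m(\mathcal T_h)$. The map $g\mapsto u_h$ is nonexpansive in $L^2(\Omega)$, and $\|u_h\|\le\|g\|$. With $f=\alpha g$, there is a measurable vector field $p$ such that*

$$|p|\le\Lambda,\qquad p\cdot\nabla u_h\ge|\nabla u_h|-\varepsilon,\qquad(p,\nabla v_h)+\alpha(u_h,v_h)=(f,v_h)\tag{2.4}$$

*for all $v_h\in\mathcal S^m(\mathcal T_h)$.*

*Proof.* The map $g\mapsto u_h$ is the proximal map of a convex functional that is minimal at $0$. The optimality condition gives the identity in (2.4) with $p(x)\in\partial_\xi\varphi(x,\nabla u_h(x))$, see [ET99]. By (2.3) we have $|p|\le\Lambda$ and $p\cdot\nabla u_h\ge\varphi(x,\nabla u_h)$. □

Unless stated otherwise, $c$ denotes constants that depend only on $\Omega,m,\kappa,\Gamma,\beta,\Lambda$. In Sections 2.3 and 3 they may also depend on a fixed exponent $q\in[1,\infty)$.

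**2.3. Local extensions.** Let $w$ be Lipschitz continuous on $\Omega$, $x\in\overline\Omega$, and $0<L\le d_\Omega$. There is a Lipschitz function $\widetilde w$ on $\mathbb R^d$ that equals $w$ on $\Omega_L(x)$, equals a constant $w_\infty$ outside a bounded set, and satisfies

$$\|\nabla\widetilde w\|_1\le c\|\nabla w\|_{L^1(\Omega_{cL}(x))},\qquad\|\widetilde w-w_\infty\|_q\le c\inf_{t\in\mathbb R}\|w-t\|_{L^q(\Omega_{cL}(x))}.\tag{2.5}$$

For small $L$ one extends $w$ to $B_{2L}(x)$ by reflection at the boundary, cuts off the difference to the mean value, and uses Poincaré's inequality. For $L$ comparable to $d_\Omega$ one uses a global extension operator.

The constant in (2.5) is invariant under dilations of $\Omega$. The constant of the embedding $W^{1,1}\subset L^t$, $1\le t\le d/(d-1)$, is bounded uniformly for the domains $r^{-1}\Omega$ with $r\le d_\Omega$.

## 3. Approximate truncation

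This section involves neither a triangulation nor an equation. The first step replaces the rough factor in $\nabla w_+=\chi_{\{w>0\}}\nabla w$ by a slowly varying one.

**Lemma 3.1** (Selection of a scale). *Let $w$ be Lipschitz continuous on $\mathbb R^d$ and equal to a constant $w_\infty$ outside a bounded set. Let $\ell>0$, let $n\ge2$ be an integer, and set $L=n^{n+1}\ell$. There are Lipschitz functions $\phi$ and $b$ with $0\le b\le1$ and $|\nabla b|\le c/(n^2\ell)$ such that*

$$\|\nabla\phi-b\nabla w\|_1+L^{-1}\|\phi-w_+\|_1\le cn^{-1/2}\|\nabla w\|_1,\qquad\|\phi-w_+\|_q\le4\|w-w_\infty\|_q.$$

*Proof.* Set $V=\|\nabla w\|_1$ and $\ell_j=n^j\ell$. Let $\rho_j$ be the standard even mollifier of radius $\ell_j$, and define $S_jv=\rho_j*\dots*\rho_0*v$. Then

$$\|v-S_jv\|_1\le2\ell_j\|\nabla v\|_1,\qquad\|\nabla S_jv\|_1\le c\ell_j^{-1}\|v\|_1.\tag{3.1}$$

Define

$$X_j=\nabla S_jw_+,\quad Y_j=\nabla S_j(w-w_+),\quad D_j=\|X_j+Y_j\|_1,\quad E_j=\big\|(|X_j|^2+|Y_j|^2)^{1/2}\big\|_1.$$

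By Jensen's inequality, $(D_j)$ and $(E_j)$ are nonincreasing sequences in $[0,V]$. Hence there is $j\in\{1,\dots,n\}$ with

$$(D_{j-1}-D_j)+(E_j-E_{j+1})\le2V/n.\tag{3.2}$$

We fix this index, write $X=X_j$ and $Y=Y_j$, and use the convention $0/0=0$.

*Step 1: $X$ and $Y$ are almost parallel.* Let $v=S_{j-1}w$. Since $|w_+-v_+|\le|w-v|$, the estimates (3.1) give

$$\|X\|_1\le\|\nabla S_jv_+\|_1+\|\nabla S_j(w_+-v_+)\|_1\le\|\nabla v_+\|_1+cV/n.$$

In the same way $\|Y\|_1\le\|\nabla(v-v_+)\|_1+cV/n$. The two gradient norms on the right-hand sides add up to $\|\nabla v\|_1=D_{j-1}$. With $\sigma=|X|+|Y|$, (3.2) therefore implies

$$\int\big(\sigma-|X+Y|\big)\,\mathrm dx\le cV/n.$$

For $t=|X|/\sigma$ we have the pointwise relation

$$|X-t(X+Y)|^2=t(1-t)\big(\sigma^2-|X+Y|^2\big)\le\tfrac12\sigma\big(\sigma-|X+Y|\big).$$

Since $\|\sigma\|_1\le V$, the Cauchy–Schwarz inequality yields $\|X-t(X+Y)\|_1\le cn^{-1/2}V$.

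*Step 2: $t$ is close to a slowly varying function.* Consider the $\mathbb R^2$-valued functions

$$U=(|X|,|Y|),\qquad\overline U=\rho_{j+1}*U,\qquad\nu=\rho_{j+1}*\big(\overline U/|\overline U|\big).$$

We have $|\nu|\le1$ and $|\nabla\nu|\le c/\ell_{j+1}$. The components of $\overline U$ dominate $|X_{j+1}|$ and $|Y_{j+1}|$. As $\rho_{j+1}$ is even, (3.2) shows

$$\int\nu\cdot U\,\mathrm dx=\int|\overline U|\,\mathrm dx\ge E_{j+1}\ge\int|U|\,\mathrm dx-2V/n.$$

From $\big|U-|U|\nu\big|^2\le2|U|(|U|-\nu\cdot U)$ we obtain $\big\|U-|U|\nu\big\|_1\le2n^{-1/2}V$.

Fix a Lipschitz function $\Theta:\mathbb R^2\to[0,1]$ with $\Theta(e)=e_1/(e_1+e_2)$ for all unit vectors with $e_1,e_2\ge0$, and set $b=\Theta(\nu)$. Then $|\nabla b|\le c/\ell_{j+1}\le c/(n^2\ell)$. Where $U\ne0$ we have $t=\Theta(U/|U|)$, so that $|t-b||X+Y|\le c\big|U-|U|\nu\big|$. Together with Step 1 this proves

$$\|X-b(X+Y)\|_1\le cn^{-1/2}V.$$

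*Step 3: definition of $\phi$.* Set $\phi=S_jw_++b\,(w-S_jw)$. Then

$$\nabla\phi-b\nabla w=X-b(X+Y)+(w-S_jw)\nabla b.$$

The last term has $L^1$ norm at most $cV\ell_j/\ell_{j+1}=cV/n$. The two bounds for

$$\phi-w_+=(S_jw_+-w_+)+b(w-S_jw)$$

follow from (3.1) with $\ell_j\le L/n$, and from the fact that $S_j$ preserves constants and is a contraction in $L^q$. □

We call a positive function $\omega$ on $\Omega$ an *$L$-regular weight* if $\log\omega$ has Lipschitz constant at most $1/L$.

**Lemma 3.2** (Localization). *Let $w$ be Lipschitz continuous on $\Omega$, let $n\ge2$, and let $L=n^{n+1}\ell\le d_\Omega$. There are Lipschitz functions $\phi,b$ on $\Omega$ with $0\le b\le1$ and $\operatorname{Lip}(b)\le c/(n^2\ell)$ such that, for every $L$-regular weight $\omega$ and every $t\in\mathbb R$,*

$$\int_\Omega\omega\big(|\nabla\phi-b\nabla w|+L^{-1}|\phi-w_+|\big)\le cn^{-1/2}\int_\Omega\omega|\nabla w|,\qquad\int_\Omega\omega|\phi-w_+|^q\le c\int_\Omega\omega|w-t|^q.$$

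*Proof.* Let $(x_i)$ be a maximal $L/2$-separated subset of $\overline\Omega$. Let $(\zeta_i)$ be a nonnegative partition of unity on $\Omega$, subordinate to the balls $B_L(x_i)$, with $\operatorname{Lip}(\zeta_i)\le c/L$. Lemma 3.1, applied to the extensions (2.5) at the points $x_i$, yields pairs $(\phi_i,b_i)$. For $\phi=\sum_i\zeta_i\phi_i$ and $b=\sum_i\zeta_ib_i$ we have $\phi-w_+=\sum_i\zeta_i(\phi_i-w_+)$ and

$$\nabla\phi-b\nabla w=\sum_i\zeta_i(\nabla\phi_i-b_i\nabla w)+\sum_i(\phi_i-w_+)\nabla\zeta_i.$$

The sets $\Omega_{cL}(x_i)$ have bounded overlap, and $\omega$ varies by a bounded factor on each of them. Summing the local estimates proves the assertion. □

Lemma 3.2 is not yet sufficient, because $n^{-1/2}$ exceeds $\log(L/\ell)^{-1/2}$ and is not summable over dyadic scales. We improve it by composing maps that reduce negative values by a moderate factor. Each such map is bi-Lipschitz, which turns the error of Lemma 3.2 into a relative one, while the reduction factors multiply.

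**Proposition 3.3** (Approximate truncation). *Let $\gamma>0$ and $0<\theta<1$. There are constants $K_0,c$, depending only on $\Omega,q,\gamma,\theta$ and invariant under dilations of $\Omega$, with the following property. Let $u$ be Lipschitz continuous on $\Omega$, $k\ge0$, and $0<K_0\ell\le L\le d_\Omega$. Then there are Lipschitz functions $w$ and $B$, with $0<B\le1$ and $\operatorname{Lip}(B)\le1/\ell$, such that for every $L$-regular weight $\omega$*

$$\int_\Omega\omega|\nabla w-B\nabla u|\le\theta\int_\Omega\omega B|\nabla u|,\tag{3.3}$$

$$\int_\Omega\omega|w-(u-k)_+|\le\log(L/\ell)^{-\gamma}\int_\Omega\omega|u|+L\int_\Omega\omega|\nabla u|,\tag{3.4}$$

$$\int_\Omega\omega|w|^q\le c\int_\Omega\omega|u|^q.\tag{3.5}$$

*Proof.* Fix an integer $N\ge8\gamma$, and let $n$ be the largest integer with $n^{(n+1)N}\le L/\ell$. By increasing $K_0$ we may assume that $n$ is as large as needed. In particular,

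$$\log(L/\ell)\le N(n+2)\log(n+1)\le n^2,$$

so that $a=n^{-1/4}$ satisfies $a^N\le\log(L/\ell)^{-\gamma}$.

Set $L_i=n^{(n+1)i}\ell$ and $w_0=u-k$. For $i=1,\dots,N$ apply Lemma 3.2 to $w_{i-1}$, with $(L_{i-1},L_i)$ in place of $(\ell,L)$. With the resulting pair $(\phi_i,b_i)$ define

$$w_i=aw_{i-1}+(1-a)\phi_i,\qquad B_i=a+(1-a)b_i\in[a,1].$$

With $G(t)=at+(1-a)t_+$, the errors of this step are

$$R_i=\nabla w_i-B_i\nabla w_{i-1},\qquad e_i=w_i-G(w_{i-1}).$$

They are $(1-a)$ times the quantities estimated in Lemma 3.2. We claim that $w=w_N+a^Nk$ and $B=B_1\cdots B_N$ have the asserted properties.

For large $n$ we have $\operatorname{Lip}(\log B_i)\le c/(an^2L_{i-1})\le1/(nL_{i-1})$. Hence $\operatorname{Lip}(B)\le1/\ell$, and the weight $\omega_i=\omega B_{i+1}\cdots B_N$ is $L_i$-regular for $0\le i\le N$. Let $V_i=\int_\Omega\omega_i|\nabla w_i|$. Lemma 3.2 and the inequality $a\omega_i\le\omega_iB_i=\omega_{i-1}$ give

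$$\int_\Omega\omega_i|R_i|\le cn^{-1/2}\int_\Omega\omega_i|\nabla w_{i-1}|\le cn^{-1/4}V_{i-1}.$$

Consequently $V_i\le V_{i-1}+\int_\Omega\omega_i|R_i|\le2V_{i-1}$. Since $\nabla w-B\nabla u=\sum_iB_{i+1}\cdots B_NR_i$, we obtain

$$\int_\Omega\omega|\nabla w-B\nabla u|\le c\,2^Nn^{-1/4}V_0.$$

As $V_0=\int_\Omega\omega B|\nabla u|$, this is (3.3) for large $n$.

The weight $\omega$ itself is $L_i$-regular for every $i\le N$. Lemma 3.2 thus also gives $\int_\Omega\omega|\nabla w_i|\le2^i\int_\Omega\omega|\nabla u|$ and

$$\sum_i\int_\Omega\omega|e_i|\le c\,2^Nn^{-1/2}L\int_\Omega\omega|\nabla u|\le L\int_\Omega\omega|\nabla u|.$$

The map $G$ is nonexpansive, and its iterates are $G^i(t)=t_++a^i\min\{t,0\}$. Therefore

$$\big|w_i+a^ik-(u-k)_+-a^i\min\{u,k\}\big|\le|e_1|+\dots+|e_i|.$$

Since $|\min\{u,k\}|\le|u|$, the case $i=N$ proves (3.4).

The same inequality shows $|w_i+a^ik|\le|u|+|e_1|+\dots+|e_i|$. The second estimate of Lemma 3.2 with $t=-a^{i-1}k$ then yields $\int_\Omega\omega|e_i|^q\le c\int_\Omega\omega|u|^q$ by induction on $i$. This proves (3.5). □

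## 4. Weak discrete maximum principle

Let $u_h\in\mathcal S^m(\mathcal T_h)$ and $p$ satisfy (2.4) with some $\alpha\ge0$ and some $f$ with $\|f\|_\infty\le F$. We fix $x_0\in\overline\Omega$, write $h_0=h(x_0)$ and $\Omega_r=\Omega_r(x_0)$, and define

$$\omega_r(x)=\Big(1+\frac{|x-x_0|}{r}\Big)^{-d-1},\qquad A(r)=\varepsilon r+r^{-d}\int_\Omega\omega_r|u_h|,\qquad Y(k,r)=r^{-d}\int_{\Omega_r}(|u_h|-k)_+.$$

A radius $r>0$ is called *admissible* if

$$r\le d_\Omega,\qquad rF\le1,\qquad\alpha\varepsilon r^2\le1.$$

The substitution $x=x_0+ry$ preserves (2.1) and (2.4), with $(\alpha,F,\varepsilon)$ replaced by $(r\alpha,rF,r\varepsilon)$. In the proofs of the next two lemmas we therefore assume $x_0=0$ and $r=1$, and write $\omega=\omega_1$ and $A=A(1)$. If $h_0\le1$, then (2.1) gives

$$h(x)\le\Gamma h_0^{1-\beta}(1+|x|).\tag{4.1}$$

**Lemma 4.1** (Weighted energy estimates). *There are constants $K\ge2$ and $q>2$ such that for all $r\ge Kh_0$*

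$$r^{1-d}\int_\Omega\omega_r\big(|\nabla u_h|+\alpha u_h^2\big)\le c(1+rF)A(r).\tag{4.2}$$

*If $r$ is also admissible, then*

$$\alpha rA(r)\le c,\qquad\alpha r^{1-d}\int_\Omega\omega_r^{q-1}|u_h|^q\le cA(r)^{q-1}.\tag{4.3}$$

*Proof.* For $0\le s\le1$ let $W=\omega^{1+s}$ and $v_h=\mathcal I_h(W|u_h|^su_h)$. For $T\in\mathcal T_h$ set

$$W_T=\max_TW,\qquad M_T=\max_T|u_h|,\qquad\mu_T=W_TM_T^s.$$

Since $|\nabla\log W|\le c/(1+|x|)$, (4.1) implies $|W-W_T|\le c\min\{h_T,K^{\beta-1}\}W_T$ on $T$.

The function $\chi(t)=(|t|^s-M_T^s)t$ vanishes at $\pm M_T$ and satisfies

$$|\chi'(t)|\le sM_T^s\big(1+\log(M_T/|t|)\big)\qquad\text{for }0<|t|\le M_T.$$

The interval $u_h(T)$ has $M_T$ or $-M_T$ as an endpoint, so the mean value of the logarithm over this interval is bounded. Hence $|\chi(u_h)|\le csM_T^s\operatorname{osc}_Tu_h$ on $T$. The $L^\infty$ stability of $\mathcal I_h$ now gives

$$\|v_h-\mu_Tu_h\|_{L^\infty(T)}\le c\mu_T\big(\min\{h_T,K^{\beta-1}\}M_T+s\operatorname{osc}_Tu_h\big).$$

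We combine this with inverse estimates, in particular with $h_T^{-1}|T|\operatorname{osc}_Tu_h\le c\|\nabla u_h\|_{L^1(T)}$ and $|T|M_T^2\le c\|u_h\|_{L^2(T)}^2$. If $K$ is large and $s\le s_0$ with a small constant $0<s_0\le1/(d-1)$, we find

$$\int_Tp\cdot\nabla v_h\ge\frac{\mu_T}2\int_T|\nabla u_h|-c\mu_T|T|(M_T+\varepsilon),\qquad\int_Tu_hv_h\ge\frac{\mu_T}2\int_Tu_h^2,$$

and $\int_T|v_h|\le c\mu_T|T|M_T$. Inserting $v_h$ in (2.4) and using an inverse estimate once more shows

$$\int_\Omega\omega^{1+s}|u_h|^s\big(|\nabla u_h|+\alpha u_h^2\big)\le c(1+F)\big\|\omega(|u_h|+\varepsilon)\big\|_{1+s}^{1+s}.$$

For $s=0$ this is (4.2).

Let $r$ be admissible, so that $F\le1$ and $\alpha\varepsilon\le1$. By (4.2), the $W^{1,1}$ norm of $\omega(|u_h|+\varepsilon)$ is at most $cA$. Sobolev's inequality and the choice $s=s_0$ give the second bound in (4.3) with $q=2+s_0$. Finally, $\alpha(A-\varepsilon)^2\le c\alpha\int_\Omega\omega u_h^2\le cA$ and $\alpha\varepsilon^2\le\varepsilon\le A$ imply $\alpha A\le c$. □

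**Lemma 4.2** (Decay of the excess). *After increasing $K$, there is a constant $c_0\ge1$ such that for all admissible $r\ge Kh_0$ and all $k\ge0$*

$$Y\big(k+c_0Y(k,r),\,r/2\big)\le\tfrac12Y(k,r)+c\log(r/h_0)^{-2}A(r)+c\varepsilon r.$$

*Proof.* We abbreviate

$$Y=Y(k,1),\quad z=(u_h-k)_+,\quad\delta=h_0^{(1-\beta)/3},\quad\lambda=\log(1/h_0)^{-2},\quad\vartheta=\frac{q-2}{q-1}.$$

For large $K$ the numbers $\delta$ and $\lambda$ are small, and $\delta\le c\lambda^{1/\vartheta}\le c\lambda$. By (4.1), elements that meet $B_1$ have diameter at most $c\delta^3$.

Let $0\le\eta\le1$ be a cut-off function with Lipschitz constant $4$ that equals $1$ on $B_{1/2}$ and vanishes outside $B_{3/4}$. For large $K$, all patches that meet its support lie in $B_1$.

*Step 1: the test function.* We apply Proposition 3.3 to $u_h$ with $\gamma=2/\vartheta$, $\ell=\delta^2$, $L=\delta/5$, and a small number $\theta$ to be fixed below. For large $K$ this is permitted, and the weights $\omega$, $\omega^{q-1}$, and $(\eta+\delta)\omega$ are $L$-regular. From (3.4) and (4.2) we get

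$$\|w-z\|_{L^1(\Omega_1)}\le c\lambda^{1/\vartheta}A,\qquad\|w\|_{L^1(\Omega_1)}\le Y+c\lambda A.\tag{4.4}$$

Let $E=\int_\Omega\eta B|\nabla u_h|$. Estimate (3.3) with the weight $(\eta+\delta)\omega$ gives

$$\int_\Omega\eta|\nabla w-B\nabla u_h|\le2^{d+1}\theta E+c\delta A.$$

Together with (4.4) this shows

$$\|\nabla(\eta w)-\eta B\nabla u_h\|_1\le2^{d+1}\theta E+c(Y+\lambda A).\tag{4.5}$$

We will test (2.4) with $v_h=\Pi_h(\eta w)$.

*Step 2: the principal term.* If $P_T$ does not meet the support of $\eta$, then $v_h$ and $\eta$ vanish on $T$. Otherwise let $\mu_T$ be a value of $\eta B$ on $T$. On $P_T$ we have $|\eta B-\mu_T|\le c\delta^3/\ell=c\delta$. Since $\Pi_h$ is a projection,

$$\nabla v_h-\mu_T\nabla u_h=\nabla\Pi_h(\eta w-\mu_Tu_h).$$

By (2.2) and a summation over $T$,

$$\|\nabla v_h-\eta B\nabla u_h\|_1\le c\|\nabla(\eta w)-\eta B\nabla u_h\|_1+c\delta\|\nabla u_h\|_{L^1(\Omega_1)}.$$

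With (2.4), (4.2), and (4.5) we conclude that

$$(p,\nabla v_h)\ge(1-c_1\theta)E-c(Y+\lambda A+\varepsilon).$$

Here $c_1$ depends only on $d$, $\kappa$, $\Lambda$, and the constant in (2.2). We fix $\theta$ with $c_1\theta\le1/2$.

*Step 3: the lower order terms.* By (2.2) and (4.4) we have $(f,v_h)\le c(Y+\lambda A)$.

The function $e=v_h-\eta z$ vanishes outside $\Omega_1$. Since $u_hz\ge0$, we have $(u_h,v_h)\ge(u_h,e)$. Writing

$$e=\Pi_h\big(\eta(w-z)\big)+\big(\Pi_h(\eta z)-\eta z\big),$$

we obtain from (2.2), (4.2), and (4.4) that $\|e\|_1\le c\lambda^{1/\vartheta}A$.

Let $Q^q=\int_\Omega\omega^{q-1}|u_h|^q$. Then (3.5) and (2.2) give $\|e\|_q+\|u_h\|_{L^q(\Omega_1)}\le cQ$. We use Hölder's inequality, the interpolation estimate $\|e\|_{q/(q-1)}\le\|e\|_1^\vartheta\|e\|_q^{1-\vartheta}$, and the identities $2-\vartheta=q(1-\vartheta)$ and $(q-1)(1-\vartheta)=1$. With (4.3) they yield

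$$\alpha|(u_h,e)|\le c(\alpha Q^q)^{1-\vartheta}(\alpha\|e\|_1)^\vartheta\le cA\,\lambda\,(\alpha A)^\vartheta\le c\lambda A.$$

*Step 4: conclusion.* Steps 2 and 3 and (2.4) show $E\le c(Y+\lambda A+\varepsilon)$. By (4.4), (4.5), and Sobolev's inequality,

$$\|w\|_{L^{d/(d-1)}(\Omega_{1/2})}\le c(Y+\lambda A+\varepsilon).$$

By Chebyshev's inequality, the set $S=\Omega_{1/2}\cap\{u_h>k+c_0Y\}$ has measure at most $1/c_0$. Hence

$$\int_{\Omega_{1/2}}(u_h-k-c_0Y)_+\le\int_S|w|+\|w-z\|_{L^1(\Omega_1)}\le c\,c_0^{-1/d}Y+c(\lambda A+\varepsilon).$$

The same estimate holds for $-u_h$. We add the two, multiply by $2^d$, and choose $c_0$ large. □

**Theorem 4.3** (Mean value inequality). *Let $\mathcal T_h$ be shape regular and satisfy (2.1) with $\beta<1$. Let $u_h$ satisfy (2.4) with $\alpha\ge0$ and $\|f\|_\infty\le F$. For every $x_0\in\overline\Omega$ and every admissible $r$ we have*

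$$|u_h(x_0)|\le c\Big(\varepsilon r+r^{-d}\int_\Omega\omega_r|u_h|\,\mathrm dx\Big).$$

*Proof.* Let $T\ni x_0$ be an element with $h_T=h_0$. An inverse estimate on the simplex $x_0+\min\{1,\varrho/h_0\}(T-x_0)$ shows

$$|u_h(x_0)|\le cY(0,\varrho)\le cA(\varrho)\qquad\text{for }0<\varrho\le Kh_0.\tag{4.6}$$

We may thus assume $r\ge Kh_0$. Let $r_j=2^{-j}r$, and let $J$ be the first index with $r_J<Kh_0$. Starting from $k_0=0$, define

$$Y_j=Y(k_j,r_j),\qquad k_{j+1}=k_j+c_0Y_j,\qquad Z_j=k_j+2c_0Y_j.$$

Then $Y(0,r_j)\le cZ_j$ and $Z_0\le cA(r)$. For $j<J$ the radius $r_j$ is admissible and $r_j/h_0\ge2^{J-j}$. Lemma 4.2 therefore gives

$$Z_{j+1}\le Z_j+c(J-j)^{-2}A(r_j)+c2^{-j}A(r).$$

Let $Z_j^*=\max\{A(r),Z_0,\dots,Z_j\}$. Splitting $\Omega$ into $\Omega_{r_j}$, the annuli $\Omega_{r_i}\setminus\Omega_{r_{i+1}}$ with $i<j$, and $\Omega\setminus\Omega_r$, we find

$$A(r_j)\le c\sum_{i=0}^j2^{i-j}Y(0,r_i)+c2^{-j}A(r)\le cZ_j^*.$$

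Hence

$$Z_{j+1}^*\le\big(1+c(J-j)^{-2}+c2^{-j}\big)Z_j^*.$$

The product of these factors is bounded independently of $J$, so that $Z_J\le cA(r)$. Now (4.6) with $\varrho=r_J$ proves the assertion. □

**Theorem 4.4** (Weak discrete maximum principle). *Let $\mathcal T_h$ be shape regular and satisfy (2.1) with $\beta<1$. Let $\varphi$ be as in Section 2.2, $\alpha>0$, and $g\in L^\infty(\Omega)$. The minimizer $u_h\in\mathcal S^m(\mathcal T_h)$ of $I_\varphi$ satisfies*

$$\|u_h\|_{L^\infty(\Omega)}\le c\big(\|g\|_{L^\infty(\Omega)}+\varepsilon d_\Omega\big),$$

*where $c$ depends only on $\Omega,m,\kappa,\Gamma,\beta,\Lambda$. In particular, (1.1) holds for the functional $I$.*

*Proof.* Set $M=\|g\|_\infty+\varepsilon d_\Omega$ and $F=\alpha M$, and fix $x_0\in\overline\Omega$.

If $Fd_\Omega\le1$, then $r=d_\Omega$ is admissible. The bound $\|u_h\|\le\|g\|$ gives $A(r)\le cM$, and Theorem 4.3 applies.

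Otherwise let $r=\max\{1/F,Kh_0\}\le Kd_\Omega$. Since $rF\ge1$, the Cauchy–Schwarz inequality and (4.2) give

$$\alpha r\big(A(r)-\varepsilon r\big)^2\le c\,rFA(r)=c\,\alpha rMA(r).$$

As $\varepsilon r\le KM$, this implies $A(r)\le cM$. If $r=Kh_0$, we conclude with (4.6). If $r=1/F$, then $r<d_\Omega$ and $\alpha\varepsilon r^2=\varepsilon r/M\le1$. In this case $r$ is admissible, and we conclude with Theorem 4.3. □

**Corollary 4.5** (Iterative solution and pointwise convergence). *Let $\varphi(x,\xi)=|\xi|$ and $g\in L^\infty(\Omega)$. Consider triangulations with common constants $\kappa$, $\Gamma$, and $\beta<1$.*

*(i) Let $m=1$. The iterates $u_h^n$ of* [Bar16, Algorithm 1] *with $s=1/2$, zero initial data, and step size $\tau\le h_{\min}^{1/2}/2$ satisfy*

$$\alpha\tau\sum_{n\ge1}\|u_h^n-u_h\|^2\le c\big(1+\|g\|^2+\alpha\|g\|^2\|g\|_\infty\big).$$

*(ii) Let $u$ be the minimizer of $I$, and let the maximal mesh-size tend to zero. Then $u_h(x)$ converges to the Lebesgue value $u(x)$ at every Lebesgue point $x\in\Omega$ of $u$. The convergence is uniform on compact subsets of any relatively open subset of $\overline\Omega$ on which $u$ is continuous.*

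*Proof.* (i) By [Bar16, Proposition 3.1], the left-hand side is at most $\frac12(\|u_h\|^2+\|h^{1/2}\nabla u_h\|^2+|\Omega|)$. By [Bar16, Lemma 2.3],

$$\|h^{1/2}\nabla u_h\|^2\le c\|\nabla u_h\|_1\|u_h\|_\infty.$$

It remains to use $\|u_h\|\le\|g\|$, the bound $\|\nabla u_h\|_1\le I(0)=\frac\alpha2\|g\|^2$, and Theorem 4.4.

(ii) The function $u_h-u(x)$ satisfies (2.4) with $f=\alpha(g-u(x))$. For all sufficiently small $r$, independently of the triangulation, Theorem 4.3 at $x_0=x$ gives

$$|u_h(x)-u(x)|\le cr^{-d}\int_\Omega\omega_r|u-u(x)|+cr^{-d/2}\|u-u_h\|.$$

The discrete minimal energies converge to $I(u)$ for $m=1$, see [Bar12], and hence for every $m$. By strong convexity $u_h\to u$ in $L^2(\Omega)$, so the second term tends to zero for fixed $r$. The first term tends to zero as $r\to0$, and it does so uniformly on the compact sets in the statement. □

**Remark 4.1.** *Up to a set of vanishing $(d-1)$-dimensional measure, every point outside the jump set of $u$ is a Lebesgue point, see* [AFP00]. *Thus the approximations converge pointwise at almost every such point in this finer sense, while overshoots near jumps remain bounded by Theorem 4.4.*

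## 5. Geometrically graded triangulations

For $\beta=1$, every dyadic annulus around a point may contain only a bounded number of elements. Overshoots can then be amplified from one layer to the next.

**Theorem 5.1** (Failure for $\beta=1$). *Let $m=1$ and $\alpha=1$. In each of the following cases there are a polyhedral Lipschitz domain $\Omega$, a function $g\in L^\infty(\Omega)$, and a uniformly shape regular sequence of triangulations, refined towards one vertex of $\Omega$, such that $\|u_h\|_{L^\infty(\Omega)}\to\infty$:*

*(i) $d=3$ and $\varphi(x,\xi)=|\xi|$;*

*(ii) $d=2$ and $\varphi(x,\xi)=a(x)|\xi|$, with a suitable fixed weight $a:\Omega\to\{1,3\}$.*

*Proof.* We first prove (i). In Steps 1–3, constants are independent of $\lambda$, $j$, and $J$. We use the maximum norm on $\mathbb R^2$.

*Step 1: the triangulations.* For small $\lambda>0$ and $j\ge0$ set

$$A_j=\lambda^j(1,0,0),\quad B_j=\lambda^j(1,1,0),\quad P_j=\tfrac32\lambda^j(1,0,\lambda),\quad Q_j=\tfrac32\lambda^j(1,1,\lambda).$$

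Let $\Omega^+$ be the closed pyramid with apex $0$ and base $A_0B_0Q_0P_0$. Let $\Omega$ be the interior of the union of $\Omega^+$ and its reflection in the plane $x_3=0$. This polyhedron is star-shaped with respect to a ball around $(1/2,1/4,0)$, and hence a Lipschitz domain.

Fix $J\ge1$. For $j<J$ we divide the frustum $C_j$ between the layers $j$ and $j+1$ into the tetrahedra

$$APQP',\quad AQP'Q',\quad ABQQ',\qquad AA'P'Q',\quad ABA'Q',\quad BA'B'Q'.$$

Here unprimed vertices have index $j$ and primed ones have index $j+1$. The two groups are standard subdivisions of the prisms $0\le x_2\le x_1$ over the triangles $APP'$ and $AA'P'$.

The remaining pyramid $\lambda^J\Omega^+$ is divided into $0A_JP_JQ_J$ and $0A_JB_JQ_J$. After reflection we obtain a conforming triangulation of $\Omega$. Only finitely many similarity classes occur, so for fixed $\lambda$ shape regularity holds uniformly in $J$.

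A finite element function $v$ that is odd in $x_3$ is determined by the vectors

$$s_j(v)=\big(v(P_j),v(Q_j)\big),\qquad0\le j\le J.$$

*Step 2: the energy of a layer.* For such a function,

$$6\int_{C_j}|\nabla v|=\lambda^{2j}E_\lambda(s_j,s_{j+1})$$

with a seminorm $E_\lambda$ on $\mathbb R^4$ that is independent of $j$. On a tetrahedron $T$, the components of $6|T|\nabla v$ are, up to sign, determinants formed from the vertex coordinates and the nodal values. Therefore

$$|E_\lambda(s,t)-E_0(s,t)|\le c\lambda(|s|+|t|),\tag{5.1}$$

where $E_0$ is obtained by putting $\lambda=0$ in these determinants.

For $\lambda=0$ all vertices lie in the plane $x_3=0$, and the primed ones coincide with the origin. The fourth and sixth tetrahedra then contribute nothing. The other four give, in their order,

$$E_0(s,t)=\tfrac34|t^1+2s^1|+\tfrac32|t^1-t^2|+\tfrac12|t^2+2s^2|+|t^2|,$$

where superscripts denote components.

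Suppose that $s^1s^2>0$. Let $\sigma$ be a component of $s$ of smallest modulus, and set $t^*=-2\sigma(1,1)$. Replacing $t^1$ by $t^2$ lowers $E_0$ by at least $\frac34|t^1-t^2|$. On the diagonal $t^1=t^2$, the function $E_0(s,\cdot)$ increases away from $t^*$ with slope at least $\frac14$. Hence

$$E_0(s,t)\ge E_0(s,t^*)+\tfrac14|t-t^*|.\tag{5.2}$$

*Step 3: amplification.* Let $g$ be odd and such that, for odd finite element functions $v$, the product $(g,v)$ depends only on $s_0(v)$. By uniqueness, the minimizer $u_h$ is odd. Write $s_j=s_j(u_h)$, and suppose that for some $j<J$

$$s_j^1s_j^2>0,\qquad\min_i|s_j^i|\ge\tfrac34|s_j|,\qquad\lambda^j|s_j|\le2.\tag{5.3}$$

Let $t^*$ be associated with $s_j$ as in Step 2, so that $\frac32|s_j|\le|t^*|\le2|s_j|$.

We compare $u_h$ with the odd function that has the values $s_0,\dots,s_j,t^*,0,\dots,0$. The two functions agree on $\Omega^+\setminus\lambda^j\Omega^+$ and have the same product with $g$. The total variation of the competitor on $\lambda^{j+1}\Omega^+$ is at most $c\lambda^{2j+2}|t^*|$, and the volume of $\lambda^j\Omega^+$ is at most $c\lambda^{3j+1}$. Minimality of $u_h$ thus gives

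$$E_\lambda(s_j,s_{j+1})\le E_\lambda(s_j,t^*)+c\lambda^2|s_j|+c\lambda^{j+1}|s_j|^2\le E_\lambda(s_j,t^*)+c\lambda|s_j|.$$

By (5.1) and (5.2) we get $|s_{j+1}-t^*|\le c\lambda(|s_j|+|s_{j+1}|)$. We fix $\lambda\le1/3$ so small that this implies $|s_{j+1}-t^*|\le|s_j|/10$. Then (5.3) holds for $j+1$, and $|s_{j+1}|\ge\frac75|s_j|$.

If (5.3) holds for $j=0$, it follows by induction that

$$\|u_h\|_{L^\infty(\Omega)}\ge(7/5)^J|s_0|.\tag{5.4}$$

*Step 4: the data.* Using the dual basis of the affine functions on $A_0P_0Q_0P_1$, we choose bounded odd functions $\psi_1,\psi_2$, independent of $J$, with $(\psi_i,v)=s_0^i(v)$ for all odd finite element functions $v$. For $\zeta\in\mathbb R^2$ set $g_\zeta=\zeta^1\psi_1+\zeta^2\psi_2$.

Define

$$V_J(s)=\min\Big\{\|\nabla v\|_1+\tfrac12\|v\|^2:\ v\in\mathcal S^1(\mathcal T_h)\text{ odd},\ s_0(v)=s\Big\}.$$

These functions are convex, nonnegative, and bounded on bounded sets uniformly in $J$. Subgradients $\zeta_J\in\partial V_J(1,1)$ are therefore bounded, and $\zeta_J\to\zeta$ along a subsequence.

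The discrete minimizer for the data $g_{\zeta_J}$ has $s_0=(1,1)$. By the nonexpansiveness in Lemma 2.1, the minimizers for the fixed data $g=g_\zeta$ satisfy $s_0\to(1,1)$ along the subsequence. Hence (5.3) holds for $j=0$ and large $J$, and (5.4) proves (i).

*Step 5: the planar case.* For (ii) we use the cross-section $x_2=0$ of the same construction. It consists of the triangles $A_jP_jP_{j+1}$ and $A_jA_{j+1}P_{j+1}$ for $j<J$, the triangle $0A_JP_J$, and their reflections. We set $a=3$ on the triangles $A_jP_jP_{j+1}$, $j\ge0$, and on their reflections, and $a=1$ elsewhere.

There is now one unknown $s_j=v(P_j)$ per layer. Twice the weighted total variation of a layer equals $\lambda^jE_\lambda(s_j,s_{j+1})$, and (5.1) holds with

$$E_0(s,t)=\tfrac32|t+2s|+|t|.$$

Thus (5.2) holds with $t^*=-2s$. In Step 3 the competitor has weighted total variation at most $c\lambda^{j+1}|t^*|$ inside the layer $j+1$, and the relevant area is at most $c\lambda^{2j+1}$. After division by $\lambda^j$, the error terms are again bounded by $c\lambda|s_j|$. Steps 3 and 4 therefore apply with scalar $s_j$ and $\zeta$. □

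**Remarks 5.1.** *(i) Since $h_{\min}$ is comparable to $\lambda^J$, the growth in (5.4) is algebraic in $1/h_{\min}$. The maximal mesh-size does not tend to zero in these examples.*

*(ii) Theorems 4.4 and 5.1 do not decide whether shape regularity alone suffices for the unweighted total variation in two dimensions.*
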